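# Is Linear Dimension Dependence the Limit of One-Point Residual Feedback?

Claude

*Autonomous unpublished manuscript*

## Abstract

The one-point residual feedback algorithm estimates a gradient by subtracting the previous function value from the current one. For Lipschitz smooth objectives on $\mathbb R^d$, Ye and Chang (2025) bounded its sample complexity by $O(d\varepsilon^{-3/2})$ in the convex case and $O(d\varepsilon^{-3})$ in the nonconvex case.

We determine the high-precision complexity of the same algorithm, up to absolute constants, over all constant step sizes and smoothing radii. In the nonconvex case it is $\Theta(\sqrt d\,\varepsilon^{-3})$. In the convex case it is $\Theta(\sqrt d\,\varepsilon^{-3/2})$ at any fixed confidence level of at least $1/2$, but $\Theta(d\varepsilon^{-3/2})$ in expectation. We also find the exact nonconvex convergence exponent as a function of the ratio of step size to radius. It is governed by the tail index of a scalar random recursion, and convergence persists beyond the mean-square stability limit. Finally, heavy-ball momentum breaks these lower bounds, with high-precision complexities $O(d^{2/3}\varepsilon^{-4/3})$ and $O(d^{2/3}\varepsilon^{-8/3})$.

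## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is deterministic, $L_0$-Lipschitz and $L$-smooth, and only its values can be observed.

Zeroth-order (ZO) methods for this problem differ in the number of values they use per update. Two-point methods use a finite difference (Nesterov and Spokoiny, 2017; Shamir, 2017). One-point methods update after every observation, as is natural when tuning a running system. The classical one-point estimator (Flaxman et al., 2005) has a large variance. Zhang et al. (2022) reduced it by taking the previous observation as a baseline. In the spherical form used in the proofs of Ye and Chang (2025), this *residual feedback* estimator is
$$z_t=x_t+\alpha u_t,\qquad r_t=f(z_t)-f(z_{t-1}),\qquad g_t=\frac d\alpha\, r_tu_t, \tag{1.1}$$
where the $u_t$ are independent and uniform on the unit sphere. The update is $x_{t+1}=x_t-\eta g_t$.

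A large residual causes a long step, which can cause a larger residual. The strength of this loop is measured by the *gain*
$$\kappa=\frac{\eta dL_0}{\alpha}.$$
Ye and Chang take $\kappa\le1/4$, so that the loop contracts on every trajectory. They obtain complexities linear in $d$, improving on Zhang et al. and on the momentum method of Chen et al. (2022). They attribute the remaining gap to two-point methods to the restriction on $\eta/\alpha$.

A linear objective suggests that there is more room. If $f(x)=L_0x^{(1)}$ and $s_t=u_t^{(1)}$, then
$$r_{t+1}=-\kappa s_t\,r_t+\alpha L_0(s_{t+1}-s_t). \tag{1.2}$$
The multiplier is typically of size $\kappa/\sqrt d$. On the other hand, once $\kappa>1$, a run of unlucky directions can make the residual arbitrarily large. **How large can the gain be, and what is the true sample complexity of residual feedback?** Table 1 gives the answer.

| Method | Source | Guarantee | cvx, smooth | noncvx, smooth |
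|---|---|---|---|---|
| two-point | Nesterov and Spokoiny (2017) | expectation | $d\varepsilon^{-1}$ | $d\varepsilon^{-2}$ |
| residual | Zhang et al. (2022) | expectation | $d^3\varepsilon^{-3/2}$ | $d^3\varepsilon^{-3}$ |
| residual | Ye and Chang (2025) | expectation | $d\varepsilon^{-3/2}$ | $d\varepsilon^{-3}$ |
| residual | **this paper** | expectation | $\Theta(d\varepsilon^{-3/2})$ | $\Theta(\sqrt d\,\varepsilon^{-3})$ |
| residual | **this paper** | fixed confidence | $\Theta(\sqrt d\,\varepsilon^{-3/2})$ | $\Theta(\sqrt d\,\varepsilon^{-3})$ |
| with momentum | Chen et al. (2022) | expectation | $d^{3/2}\varepsilon^{-3/2}$ | $d^{3/2}\varepsilon^{-3}$ |
| with momentum | **this paper** | expectation | $d^{2/3}\varepsilon^{-4/3}$ | $d^{2/3}\varepsilon^{-8/3}$ |

*Table 1: Sample complexities for small $\varepsilon$. Entries without $\Theta$ are upper bounds. The ranges of $\varepsilon$ are given in Sections 3 and 4.*

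Our lower bounds concern this algorithm with constant parameters. They are not oracle lower bounds. On a fixed objective, two consecutive queries can simulate a two-point method, and the one-point direct search of Robert and Bianchin (2026) has complexity $O(d\varepsilon^{-2})$.

Several earlier ideas enter the analysis. Random affine recursions such as (1.2) have power-law tails (Kesten, 1973; Goldie, 1991), a fact applied to stochastic gradient descent by Gürbüzbalaban et al. (2021) and Hodgkinson and Mahoney (2021). Xiao et al. (2022) observe that reusing a query is harmless when the difference quotient is of order $L_0/\sqrt d$, and they make a second query when it is larger. Lauand and Meyn (2026) show that classical one-point schemes on a quadratic have a region from which geometric divergence is certain. We use a similar region and estimate the probability of reaching it. Altschuler and Parrilo (2024) show that rare blow-ups separate typical from expected behavior under random step sizes. Song et al. (2026) characterize mean-square stability of two-point methods on quadratics. We know of no earlier matching lower bounds for residual feedback on smooth objectives.

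The paper makes three contributions.

(i) **Tight complexity.** We prove matching upper and lower bounds, including the dependence on the confidence level. The upper bounds require no change to the algorithm or to the assumptions of Ye and Chang.

(ii) **The exact rate as a function of the gain.** For large $d$, the nonconvex exponent $2/3$ holds up to $\kappa\approx0.86\sqrt d$. It then decreases continuously and vanishes at $\kappa\approx1.25\sqrt d$.

(iii) **A provable benefit of momentum.** Momentum gives a strictly better exponent of $\varepsilon$ than any constant tuning of the plain algorithm.

## 2 Preliminaries

### 2.1 Notation and Assumptions

Throughout, $f$ and $\nabla f$ are Lipschitz with constants $L_0$ and $L$, and $f$ has a minimizer $x^*$. Replacing $f$ by $x\mapsto (L/L_0^2)f(L_0x/L)$, $\eta$ by $L\eta$, and $\alpha$ by $L\alpha/L_0$ rescales the iterates and preserves $\kappa$. **We therefore set $L_0=L=1$**, so that $\kappa=\eta d/\alpha$.

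We assume $d\ge4$ and fix a size parameter $D\ge16$.

**Definition 1.** An instance is a pair $(f,x_1)$.

- The *nonconvex class* consists of the instances with $f(x_1)-f(x^*)\le D$. Its error is $\mathrm{err}(x)=\|\nabla f(x)\|^2$.
- The *convex class* consists of the instances with $f$ convex and $\|x_1-x^*\|^2\le D$. Its error is $\mathrm{err}(x)=f(x)-f(x^*)$.

As in Ye and Chang (2025), a run is measured by $\mathcal E_T=\frac1T\sum_{t=1}^T\mathrm{err}(x_t)$.

**Definition 2.** The sample complexity *in expectation* at precision $\nu$ is the least $T$ for which one choice of parameters gives $\mathbb E\,\mathcal E_T\le\nu^2$ on every instance of the class. The complexity *at confidence $1-\delta$* requires $\mathbb P(\mathcal E_T\le\nu^2)\ge1-\delta$ instead.

In the original units, let $\Delta$ bound the initial gap and $R$ the initial distance. For nonconvex error $\varepsilon^2$ and convex error $\varepsilon$, respectively,
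$$\nu=\frac{\varepsilon}{L_0},\quad \frac D{\nu^3}=\frac{LL_0\Delta}{\varepsilon^3}\qquad\text{and}\qquad \nu=\frac{\sqrt{L\varepsilon}}{L_0},\quad \frac D{\nu^3}=\frac{\sqrt L\,L_0R^2}{\varepsilon^{3/2}}.$$

We write $\mathbb E_t$ for expectation given $u_0,\dots,u_{t-1}$, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The variable $s$ is one coordinate of a uniform unit vector. Unless stated otherwise, $c$ and $C$ are small and large positive absolute constants that may change between occurrences.

### 2.2 Properties of the Smoothed Objective Functions

Let $f_\alpha(x)$ and $\bar f(x)$ be the averages of $f$ over the ball and the sphere of radius $\alpha$ around $x$. Put
$$\Gamma_t=\|\nabla f(x_t)\|+\alpha.$$
To treat both classes at once, let $\Phi(x)=f(x)-f(x^*)$ in the nonconvex class and $\Phi(x)=\frac12\|x-x^*\|^2$ in the convex class.

**Lemma 1.** The functions $f_\alpha$ and $\bar f$ are 1-Lipschitz and 1-smooth, their gradients are within $\alpha$ of $\nabla f$, and $\mathbb E_tg_t=\nabla f_\alpha(x_t)$. The function $\Phi$ is nonnegative and 1-smooth, $\Phi(x_1)\le D$, and
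$$\|\nabla\Phi\|^2\le2\Phi,\qquad \langle\nabla\Phi,\nabla f_\alpha\rangle\ge\tfrac12(\mathrm{err}-\alpha^2),\qquad \Gamma_t^2\le4\,\mathrm{err}(x_t)+2\alpha^2. \tag{2.1}$$

### 2.3 The Residual Feedback Algorithms

Both algorithms set $x_0=x_1$, query $f(z_0)$, and then make one query per iteration.

> **Algorithm 1 (residual feedback).** For $t=1,\dots,T$, compute $g_t$ by (1.1) and set $x_{t+1}=x_t-\eta g_t=x_t-\kappa r_tu_t$.

> **Algorithm 2 (residual feedback with momentum).** Fix $\omega\in(0,1]$ and $v_0=0$. For $t=1,\dots,T$, compute $g_t$ by (1.1) and set $v_t=(1-\omega)v_{t-1}+\omega g_t$ and $x_{t+1}=x_t-\eta v_t$.

Algorithm 2 is the residual feedback case of the filtered method of Chen et al. (2022).

## 3 Convergence Analysis of Algorithm 1

### 3.1 Upper Bounds

We first split the residual as $r_t=b_t+\xi_t$, where
$$b_t=\bar f(x_t)-f(z_{t-1}),\qquad \xi_t=f(z_t)-\bar f(x_t).$$
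The baseline error $b_t$ is determined before $u_t$ is drawn, and $b_1=-\xi_0$.

**Lemma 2.** There is an absolute constant $C_0\ge1$ such that, for both algorithms and all $p\ge1$,
$$|\xi_t|\le2\alpha\Gamma_t,\qquad (\mathbb E_t|\xi_t|^p)^{1/p}\le C_0\alpha\Gamma_t\sqrt{p/d}. \tag{3.1}$$
For Algorithm 1, with $S_t=\langle\nabla\bar f(x_t),u_t\rangle$,
$$|b_{t+1}|\le|\xi_t|+\Big(\kappa|S_t|+\tfrac12\kappa^2|r_t|\Big)|r_t|. \tag{3.2}$$
Given the past, $S_t$ has the law of $s$ multiplied by a number in $[0,\min\{1,\Gamma_t\}]$.

Centering at the spherical mean follows Shamir (2017) and Ye and Chang (2025). The improvement comes from keeping the factor $S_t$ in (3.2). The price is a quadratic term, which is harmless only while the residual stays small.

**Theorem 1.** Let $p\ge2$, $0<\delta\le1/2$, $\alpha\le1$, and
$$\eta\le c\min\left\{\frac{\alpha}{\sqrt{pd}},\ \frac{(\delta/T)^{2/p}}{p\,(d+\log(1/\delta))}\right\}.$$
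In either class, with probability at least $1-\delta$,
$$\mathcal E_T\le\frac{8D}{\eta T}+8\alpha^2.$$

**Corollary 2.** Let $0<\nu,\delta\le1/2$.

(a) In either class, the complexity at confidence $1-\delta$ is
$$O\!\left(\frac{D\Lambda(d+\Lambda)}{\nu^2}+\frac{D\sqrt{d\Lambda}}{\nu^3}\right),\qquad \Lambda=\log\frac{dD}{\nu\delta}.$$

(b) If $\nu\le c/(d^2D)$ and $0\le q\le d$, the complexity at confidence $1-\nu^q/2$ is $O(D\sqrt{(1+q)d}\,\nu^{-3})$ in either class.

(c) In the nonconvex class, the complexity in expectation satisfies (a) with $\delta=\nu^2$. It is $O(D\sqrt d\,\nu^{-3})$ when $\nu\le c/(d^2D)$.

Part (c) improves the nonconvex bound of Ye and Chang by a factor $\sqrt d$ under their own criterion. Part (a) shows that for $d\ge\nu^{-2}$ the algorithm matches the two-point row of Table 1 up to logarithms.

### 3.2 Lower Bounds

The next three lemmas rule out a large radius, a small step size, and a large gain. All the hard instances are convex.

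**Lemma 3.** For every $\alpha>0$, some instance of both classes has $x_t=x_1$ for all $t$ and $\mathrm{err}(x_1)\ge\min\{\alpha,1\}^2/288$.

**Lemma 4.** Suppose $\alpha,\nu\le1/20$, $\kappa\nu\le1/4$, and $T\le D/(16\eta\nu^2)$. Each class contains an instance with $\mathbb P(\min_{t\le T}\mathrm{err}(x_t)\le\nu^2)<1/2$.

**Lemma 5.** Suppose $\alpha\le c/\sqrt d$ and $\kappa\ge C\sqrt d$. Some instance of both classes has $\mathbb P(\inf_t\mathrm{err}(x_t)\ge c/d)\ge3/4$.

**Theorem 3.** Let $\nu\le c/\sqrt d$ and $0\le q\le d$, and fix either class. Suppose that $\eta,\alpha,T$ give
$$\mathbb P\Big(\min_{t\le T}\mathrm{err}(x_t)\le\nu^2\Big)\ge1-\nu^q/2$$
on every instance. Then $T\ge cD\sqrt{(1+q)d}\,\nu^{-3}$.

Thus Corollary 2(b) is tight in $d$, $D$, $\nu$ and $q$, even if the best iterate can be selected for free. By Markov's inequality, the second bound in Corollary 2(c) is tight as well. Up to constants, the range $\nu\le c/\sqrt d$ is the one in which $\sqrt d\,\nu^{-3}$ exceeds the two-point term $d\nu^{-2}$.

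The convex error is unbounded, so rare trajectories can dominate its expectation.

**Theorem 4.** Let $\nu\le c/\sqrt d$. In the convex class, the complexity in expectation is $\Theta(Dd\nu^{-3})$. Every choice of parameters that gives $\mathbb E\,\mathcal E_T\le\nu^2$ on the whole class has $\kappa<32$.

The upper bound here is that of Ye and Chang. Theorem 4 shows that both their convex rate and their restriction on the gain are optimal in expectation, up to constants. At fixed confidence, both can be improved by a factor $\sqrt d$.

### 3.3 The Exact Rate as a Function of the Gain

Define the tail index
$$p_*=\sup\{p>0:\ \mathbb E|\kappa s|^p<1\},$$
with $p_*=0$ if the set is empty. The map $p\mapsto\|s\|_p$ is continuous and strictly increasing with limit 1. Hence, for $\kappa>1$, the index is finite, and $\mathbb E|\kappa s|^p$ is below 1 for $0<p<p_*$ and above 1 for $p>p_*$.

**Theorem 5.** Fix $d$, $D$ and $\kappa\ge16$. Run Algorithm 1 with $\alpha=T^{-1/3}$ and $\eta=\kappa\alpha/d$. As $T\to\infty$, the worst case over the nonconvex class satisfies
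$$\sup\mathbb E\,\mathcal E_T=T^{-\frac13\min\{2,\,(p_*-1)_+\}+o(1)}.$$
If $\kappa>1/\mathbb E|s|$, this supremum stays bounded away from zero.

For $d\ge400$, all the thresholds below lie in the range $\kappa\ge16$.

| Gain | Tail index | Worst-case error |
|---|---|---|
| $16\le\kappa\le1/\lVert s\rVert_3\sim(\pi/8)^{1/6}\sqrt d$ | $p_*\ge3$ | $T^{-2/3+o(1)}$ |
| $\kappa=\sqrt d$ | $p_*=2$ | $T^{-1/3+o(1)}$ |
| $\kappa>1/\lVert s\rVert_1\sim\sqrt{\pi d/2}$ | $p_*<1$ | does not tend to zero |

Informally, the residual grows from order $\alpha$ to order one at a rate of about $\alpha^{p_*}$ per step. The algorithm spends about $1/\alpha$ steps on steep parts of $f$, so it fails with probability about $\alpha^{p_*-1}$. This explains why the critical gain is set by the first moment of $|s|$, although (1.2) loses mean-square stability already at $\kappa=\sqrt d$.

## 4 Convergence Analysis of Algorithm 2

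Momentum spreads each estimate over about $1/\omega$ steps, which reduces the mean-square gain of the loop from $\kappa^2$ to order $\kappa^2\omega$.

**Theorem 6.** Suppose $\kappa^2\omega\le c$ and $\eta\le c\min\{\omega,1/d\}$. In either class, Algorithm 2 satisfies
$$\mathbb E\,\mathcal E_T\le\frac{4D}{\eta T}+3\alpha^2.$$

**Corollary 7.** For $\nu\le1$ and either class, the complexity of Algorithm 2 in expectation is
$$O\big(Dd\,\nu^{-2}+Dd^{2/3}\nu^{-8/3}\big).$$

This improves the bound $O(d^{3/2}\nu^{-3})$ of Chen et al. (2022) in both exponents. For $\nu\le c/\sqrt d$, Theorem 3 shows that every constant tuning of Algorithm 1 is slower in the worst case by a factor of order at least $(\sqrt d\,\nu)^{-1/3}$.

## 5 Conclusion

At high precision, residual feedback has dimension dependence $\sqrt d$ on smooth objectives. The dependence rises to $d$ when one asks for very high confidence or for a bound on the expected convex gap. Both effects come from the power-law tail of the residual, whose index also determines the exact nonconvex rate. We have not proved that the momentum exponent $8/3$ is tight, and we have not treated varying parameters or noisy values.

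## Appendix A: Some Useful Lemmas

**Lemma 6** (Vershynin, 2018, Theorem 5.1.4 and Propositions 2.5.2 and 2.7.1).

(a) If $F$ is $B$-Lipschitz on the unit sphere and $u$ is uniform, then $\|F(u)-\mathbb EF(u)\|_p\le C_0B\sqrt{p/d}$ for all $p\ge1$.

(b) If $\mathbb EX=0$ and $\|X\|_k\le Bk$ for all $k\ge1$, then $\mathbb Ee^{\mu X}\le e^{CB^2\mu^2}$ for $|\mu|\le1/(CB)$.

**Lemma 7.** The density of $s$ is at most $C\sqrt d$, and $\mathbb E(1-s^2)^{-1}\le2$. Put $P_\theta=\mathbb P(\theta\le s\le2\theta)$. There is an absolute constant $C_2\ge1$ such that $P_\theta\ge e^{-C_2q}$ for $\theta=\frac14\sqrt{q/d}$ and $1\le q\le d$.

*Proof.* The density is $c_d(1-y^2)^{(d-3)/2}$ with $c\sqrt d\le c_d\le C\sqrt d$. A beta integral gives $\mathbb E(1-s^2)^{-1}=(d-2)/(d-3)$. Finally, $P_\theta\ge c\sqrt d\,\theta\,(1-4\theta^2)^{d/2}\ge ce^{-q/4}$. ∎

## Appendix B: Proofs of Section 2

**Proof of Lemma 1.** The claims about $f_\alpha$ and $\bar f$ follow by averaging. The identity $\frac d\alpha\mathbb E[f(x+\alpha u)u]=\nabla f_\alpha(x)$ is from Flaxman et al. (2005). The baseline contributes nothing to $\mathbb E_tg_t$, because $\mathbb E_tu_t=0$.

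Every nonnegative 1-smooth function $F$ satisfies $\|\nabla F\|^2\le2F$. Applying this to $\Phi$ and to $f-f(x^*)$ gives the first and third inequalities in (2.1).

In the nonconvex class, the second follows from $\langle\nabla f,\nabla f_\alpha\rangle\ge\|\nabla f\|^2-\alpha\|\nabla f\|$. In the convex class, $f_\alpha$ is convex and $f\le f_\alpha\le f+\alpha^2/2$. Hence
$$\langle x-x^*,\nabla f_\alpha(x)\rangle\ge f_\alpha(x)-f_\alpha(x^*)\ge\mathrm{err}(x)-\alpha^2/2.\qquad∎$$

For Algorithm 1, smoothness of $\Phi$ now gives
$$\Phi(x_{t+1})\le\Phi(x_t)-\frac\eta2\big(\mathrm{err}(x_t)-\alpha^2\big)+\eta m_t+\frac12\|x_{t+1}-x_t\|^2, \tag{B.1}$$
where $m_t=\langle\nabla\Phi(x_t),\nabla f_\alpha(x_t)-g_t\rangle$ satisfies $\mathbb E_tm_t=0$. Since $f$ is Lipschitz, the iterates are bounded random variables over any finite horizon.

## Appendix C: Proofs of Section 3.1

**Proof of Lemma 2.** The map $u\mapsto f(x_t+\alpha u)$ is $\alpha\Gamma_t$-Lipschitz on the unit ball. This and Lemma 6(a) give (3.1). For both algorithms,
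$$b_{t+1}=-\xi_t+\bar f(x_{t+1})-\bar f(x_t). \tag{C.1}$$
For Algorithm 1, smoothness gives $|\bar f(x_{t+1})-\bar f(x_t)+\kappa r_tS_t|\le\kappa^2r_t^2/2$, which proves (3.2). The last claim follows from rotational invariance and Lemma 1. ∎

**Proof of Theorem 1.** Put $M=7C_0\sqrt p\,(2T/\delta)^{1/p}$. By the choice of $c$, both $\kappa\sqrt{p/d}$ and $\eta M^2(d+\log(2/\delta))$ are smaller than any absolute constant needed below.

*Step 1: the residual stays small.* Define
$$w_t=\alpha\Gamma_t/\sqrt d,\qquad B_t=|b_t|/w_t,\qquad X_t=|\xi_t|/w_t,\qquad \tau=\inf\{t\ge1:B_t+X_t>M\}.$$
For $t<\tau$,
$$\|x_{t+1}-x_t\|=\kappa|r_t|\le\eta M\sqrt d\,\Gamma_t\le\Gamma_t/2, \tag{C.2}$$
so $w_{t+1}\ge w_t/2$. Since $\Gamma_t\le2$ and $\kappa\le\sqrt d$, we also have $\frac12\kappa^2|r_t|\le\eta Md\le\frac18$. By (3.2),
$$B_{t+1}\le2X_t+(B_t+X_t)\big(2\kappa|S_t|+\tfrac14\big)\qquad(t<\tau).$$
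By Lemma 6(a), the last factor has conditional $L^{2p}$ norm at most $1/2$.

The variable $B_t\mathbf 1\{\tau\ge t\}$ is determined before $u_t$ is drawn. Let $y_t$ be its $L^p$ norm. Then (3.1) and Hölder's inequality give
$$y_1\le C_0\sqrt p,\qquad y_{t+1}\le\tfrac12y_t+3C_0\sqrt p.$$
Thus $y_t\le6C_0\sqrt p$. Markov's inequality gives $\mathbb P(\tau=t)\le(7C_0\sqrt p/M)^p=\delta/(2T)$, so $\mathbb P(\tau\le T)\le\delta/2$.

*Step 2: the martingale term.* Let $H=D+\eta\alpha^2T$ and $I_t=\mathbf 1\{B_t\le M,\ \Phi(x_t)\le2H\}$. We have
$$\langle\nabla\Phi(x_t),g_t\rangle=\frac d\alpha(b_t+\xi_t)\langle\nabla\Phi(x_t),u_t\rangle.$$
When $I_t=1$, we have $\|\nabla\Phi(x_t)\|\le2\sqrt H$. By Hölder's inequality and Lemma 6(a), the displayed variable then has conditional $L^k$ norm at most $CkM\Gamma_t\sqrt H$. Lemma 6(b) gives an absolute constant $C_1$ such that
$$\mathbb E_te^{\mu I_tm_t}\le e^{C_1\mu^2M^2H\Gamma_t^2}\qquad\text{for }0\le\mu\le\frac1{C_1M\sqrt H}.$$
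Take $\mu=1/(32C_1M^2H)$ and apply the maximal inequality for nonnegative supermartingales. With probability at least $1-\delta/2$, for all $n\le T$,
$$\eta\sum_{t\le n}I_tm_t\le\frac\eta{32}\sum_{t\le n}\Gamma_t^2+\frac\eta\mu\log\frac2\delta\le\frac\eta{32}\sum_{t\le n}\Gamma_t^2+H. \tag{C.3}$$

*Step 3: descent.* Suppose that $\tau>T$ and (C.3) holds. By (C.2), $\frac12\|x_{t+1}-x_t\|^2\le\eta\Gamma_t^2/32$. If $I_1=\dots=I_n=1$, summing (B.1) and using (2.1) gives
$$\Phi(x_{n+1})+\frac\eta4\sum_{t\le n}\mathrm{err}(x_t)\le D+\frac58\eta\alpha^2n+H\le2H.$$
By induction, $I_t=1$ for all $t\le T$. The case $n=T$ is the claim. ∎

**Proof of Corollary 2.** Take $\alpha=\nu/4$ and $T=\lceil16D/(\eta\nu^2)\rceil$. It remains to choose $p$ and $\eta$ in Theorem 1.

(a) Take $p=\Lambda$, which is at least 4, and $\eta=c_1\min\{\nu/\sqrt{d\Lambda},\,1/(\Lambda(d+\Lambda))\}$. Then $T/\delta\le c_1^{-1}e^{C\Lambda}$, so $(T/\delta)^{2/p}\le Cc_1^{-1/2}$. The hypothesis of Theorem 1 holds for a small absolute constant $c_1$.

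(b) Take $\delta=\nu^q/2$, $p=8(q+4)\le16d$, and $\eta=c\alpha/\sqrt{pd}$. Then $T\le CDd\nu^{-3}\le\nu^{-4}/2$, so $(T/\delta)^{2/p}\le\nu^{-1/4}$. The second restriction on $\eta$ follows from $Cd\,\nu^{3/4}\log(1/\nu)\le1$. This holds because $d\le\nu^{-1/2}$ and $\nu$ is small.

(c) In the nonconvex class, $\mathcal E_T\le1$ always. Apply (a) or (b) with precision $\nu/2$ and failure probability $(\nu/2)^2/2$. ∎

## Appendix D: Proofs of Section 3.2

For $0<\lambda\le1$, let $h_\lambda(y)=y^2/2$ if $|y|\le\lambda$, and $h_\lambda(y)=\lambda|y|-\lambda^2/2$ otherwise. Let $e_1$ be the first coordinate vector.

### D.1 Large radii and small steps

**Proof of Lemma 3.** Put $\bar\alpha=\min\{\alpha,1\}$, $\psi(y)=(\bar\alpha-y)_+^2/\bar\alpha$, and $\phi(x)=x^{(1)}\psi(\|x\|)$. The function $\phi$ is continuously differentiable, with $\nabla\phi(0)=\bar\alpha e_1$ and $\|\nabla\phi\|\le3$. For $0<\|x\|<\bar\alpha$ and $n=x/\|x\|$,
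$$\nabla^2\phi=\psi'\,(e_1n^\top+ne_1^\top)+x^{(1)}\Big(\psi''nn^\top+\frac{\psi'}{\|x\|}(I-nn^\top)\Big).$$
This matrix has norm at most $4+2=6$. Hence
$$f(x)=\tfrac12h_1(\|x\|)+\tfrac1{12}\phi(x)$$
is convex, 1-smooth and 1-Lipschitz, and its minimizers lie in the unit ball.

Take $x_1=0$. Since $f$ is constant on the sphere of radius $\alpha$, every residual is zero. Finally, $\|\nabla f(0)\|^2=\bar\alpha^2/144$ and $f(0)-f(x^*)\ge\|\nabla f(0)\|^2/2$. ∎

**Proof of Lemma 4.** Take $f(x)=h_\lambda(x^{(1)})$ and $x_1=Re_1$. In the nonconvex class, let $\lambda=2\nu$ and $R=D/\lambda$. In the convex class, let $R=\sqrt D$ and $\lambda=4\nu^2/R$. In both cases $\lambda\le2\nu$, $R\ge4$, and $R/\lambda=D/(4\nu^2)$.

While $x_t^{(1)}\ge R/2$, the error exceeds $\nu^2$ and the queries lie in the affine part of $f$. It therefore suffices to analyze the run on $\lambda x^{(1)}$.

There, $|r_1|\le2\lambda\alpha$ and $|r_{t+1}|\le\lambda(2\alpha+\kappa|r_t|)$, so $|r_t|\le4\lambda\alpha$. Each increment of $x_t^{(1)}$ has conditional mean $-\eta\lambda$ and conditional variance at most $16\eta^2d\lambda^2$. Since $\eta\lambda T\le R/4$, Kolmogorov's martingale inequality gives
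$$\mathbb P\Big(\min_{t\le T}x_t^{(1)}<R/2\Big)\le\frac{16\eta^2d\lambda^2T}{(R/4)^2}\le\frac{64\kappa\alpha\lambda}{R}\le8\alpha<\frac12.\qquad∎$$

### D.2 The algorithm on a cone

In this subsection we run Algorithm 1 on the function $\|x\|$ and call the result the *cone process*. As long as all queries have norm at least $\lambda$, the run on $h_\lambda(\|x\|)$ with gain $\kappa$ coincides with the cone process with gain $\lambda\kappa$.

Define
$$s_t=\frac{\langle x_t,u_t\rangle}{\|x_t\|},\qquad \rho_t=\sqrt{\|x_t\|^2+\alpha^2},\qquad \beta_t=\rho_t-\|z_{t-1}\|,\qquad \zeta_t=\|z_t\|-\rho_t.$$
The $s_t$ are independent copies of $s$, and $\beta_t$ is determined before $u_t$ is drawn. Moreover, $r_t=\beta_t+\zeta_t$ and $\zeta_t=2\alpha\|x_t\|s_t/(\|z_t\|+\rho_t)$. Thus, when $\|x_t\|\ge100\alpha$,
$$0.99\le\frac{\zeta_t}{\alpha s_t}\le1.01,\qquad \chi_t:=\frac{\|x_t\|}{\rho_t}\ge1-\frac{\alpha}{\|x_t\|}\ge0.99. \tag{D.1}$$
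We also have
$$\beta_{t+1}=\rho_{t+1}-\rho_t-\zeta_t=-\chi_t\kappa s_tr_t-\zeta_t+\gamma_t,\qquad 0\le\gamma_t\le\frac{\kappa^2r_t^2}{2\|x_t\|}. \tag{D.2}$$
The lower bound on $\gamma_t$ follows from convexity of $\sqrt{\|x\|^2+\alpha^2}$. The upper bound follows from $\rho_{t+1}-\rho_t\le(\rho_{t+1}^2-\rho_t^2)/(2\rho_t)$.

**Lemma 8.** If $\kappa\ge8$, $\|x_t\|\ge4\alpha$ and $\kappa|r_t|\ge4\|x_t\|$, then $\|x_{j+1}\|\ge3\|x_j\|$ for all $j\ge t$.

*Proof.* The triangle inequality gives $\|x_{t+1}\|\ge3\|x_t\|$. Therefore $r_{t+1}\ge\|x_{t+1}\|-\|x_t\|-2\alpha\ge\|x_{t+1}\|/2$, and the hypotheses hold again at time $t+1$. ∎

For the rest of this subsection, fix $\theta\in(0,1/2]$ with $K:=\kappa\theta\ge8$. In particular, $\kappa\ge16$.

Call time $t$ *explosive* if $\kappa|\beta_t|\ge5\|x_t\|$ and $\|x_t\|\ge50\kappa\alpha$. By (D.1), Lemma 8 applies at every explosive time. Put
$$\ell_t=\frac{\kappa\max\{|\beta_t|,4\alpha\theta\}}{\|x_t\|}.$$
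Call step $j$ *steered* if $\theta\le|s_j|\le2\theta$ and one of the following holds:

- $|\beta_j|<4\alpha\theta$ and $s_j\beta_j\ge0$;
- $|\beta_j|\ge4\alpha\theta$ and $s_j\beta_j<0$.

Each step is steered with conditional probability at least $P_\theta$.

**Lemma 9.** Suppose $\|x_t\|\ge100\kappa\alpha$ and $\ell_t\ge\ell$, where $0<\ell\le5$. Along consecutive steered steps from time $t$, the norm stays above $0.96\|x_t\|$. After at most one step, $|\beta|\ge4\alpha\theta$, and from then on $|\beta|$ at least doubles at each step. After
$$n(\ell)=1+\left\lceil\frac{\log(14/\ell)}{\log(K/3)}\right\rceil$$
steered steps, the time is explosive.

*Proof.* Suppose first that $|\beta_t|<4\alpha\theta$. Then $|r_t|=|\beta_t|+|\zeta_t|$ lies in $[0.99\alpha\theta,\,6.02\alpha\theta]$. The step has length at most $0.031\|x_t\|$, and $\gamma_t\le0.031K|r_t|$. By (D.2),
$$|\beta_{t+1}|\ge(0.95K-1)|r_t|\ge6\alpha\theta.$$
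In particular, $\ell_{t+1}\ge\ell_t$.

Now consider a steered step with $|\beta_j|\ge4\alpha\theta$. Here $|\zeta_j|\le0.505|\beta_j|$, so $r_js_j<0$ and $|r_j|\ge0.495|\beta_j|$. Projecting onto the direction of $x_j$ gives
$$y:=\|x_{j+1}\|-\|x_j\|\ge\kappa|r_js_j|\ge0.495K|\beta_j|.$$
By convexity, $\rho_{j+1}-\rho_j\ge\chi_jy$. Hence
$$\beta_{j+1}\ge0.99y-|\zeta_j|\ge0.8y\ge\frac K3|\beta_j|,$$
and
$$\frac1{\ell_{j+1}}=\frac{\|x_j\|+y}{\kappa\beta_{j+1}}\le\frac3K\cdot\frac1{\ell_j}+0.08.$$
After $m$ steps of this second kind, the reciprocal of $\ell_j$ is at most $(3/K)^m/\ell+0.128$. This is at most $1/5$ when $m\ge n(\ell)-1$. ∎

Put $K_0=3e^{4C_2}$. If $\theta=\frac14\sqrt{q/d}$ with $1\le q\le d$, and $K\ge K_0$, then Lemma 7 gives
$$P_\theta^{\,n(\ell)}\ge e^{-2C_2q}(\ell/14)^{q/4}. \tag{D.3}$$

The next lemma adds up the opportunities to explode that arise before the process leaves an annulus.

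**Lemma 10.** Let $\theta\ge1/(4\sqrt d)$ and $W,A,a>0$. Put
$$\mathcal A=\{x:e^{-W}\le\|x\|/\|x_1\|\le e^W\},$$
and assume $e^{-W}\|x_1\|\ge100\kappa\alpha$. Suppose that each $\ell\in(0,5]$ has an integer $N(\ell)\ge1$ with the following property:

> Whenever $x_t\in\mathcal A$ and $\ell_t\ge\ell$, with conditional probability at least $N(\ell)\ell^a/A$ some time in $(t,t+N(\ell)]$ is explosive and the norm stays above $\|x_t\|/2$ until then.

Let $\mathcal X$ be the event that some time is explosive and $\inf_t\|x_t\|\ge\frac12e^{-W}\|x_1\|$. Then
$$\mathbb P(\mathcal X)\ge\frac W{W+3AZ},\qquad\text{where}\quad Z=\int_0^5\max\{\ell,\ell_*\}^{-a}\,d\ell,\quad \ell_*=\frac{4\kappa\alpha\theta}{e^W\|x_1\|}.$$

*Proof.* Let $\sigma$ be the first time that is explosive or has $x_t\notin\mathcal A$. For $t<\sigma$ we have $\ell_*\le\ell_t<5$. By the hypothesis and Lemma 8,
$$\frac{N(\ell)\ell^a}A\,\mathbb P(t<\sigma,\ \ell_t\ge\ell)\le\mathbb P\big(\mathcal X,\ \text{the first explosive time lies in }(t,t+N(\ell)]\big).$$
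Summing over $t$ gives
$$\sum_t\mathbb P(t<\sigma,\ \ell_t\ge\ell)\le A\ell^{-a}\,\mathbb P(\mathcal X).$$
The case $\ell=\ell_*$ shows that $\sigma<\infty$ almost surely. Integrating over $\ell$ gives $\mathbb E\sum_{t<\sigma}\ell_t\le AZ\,\mathbb P(\mathcal X)$.

The line through $x_t$ in direction $u_t$ is at distance $\|x_t\|\sqrt{1-s_t^2}$ from the origin. Hence
$$\left|\log\frac{\|x_{t+1}\|}{\|x_t\|}\right|\le\frac{\kappa|r_t|}{\|x_t\|\sqrt{1-s_t^2}}.$$
For $t<\sigma$, (D.1) gives $(\mathbb E_tr_t^2)^{1/2}\le2.01\max\{|\beta_t|,4\alpha\theta\}$. By Cauchy–Schwarz and Lemma 7, the right side above has conditional mean at most $3\ell_t$.

Outside $\mathcal X$ we have $x_\sigma\notin\mathcal A$, so these absolute logarithms, summed over $t<\sigma$, total at least $W$. Therefore $W(1-\mathbb P(\mathcal X))\le3AZ\,\mathbb P(\mathcal X)$. ∎

### D.3 The lower bounds

All radial instances below start at $\|x_1\|=4$, so they belong to both classes.

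**Proof of Lemma 5.** Take $\theta=1/(4\sqrt d)$ and consider a cone process with gain $\kappa'\ge4K_0\sqrt d$. We have $n(\ell)\le C\ell^{-1/4}$. By Lemma 9 and (D.3) with $q=1$, the property in Lemma 10 holds with $N=n$, $a=1/2$, and an absolute constant $A$. Also $Z\le5$.

Set $W=45A$ and $\lambda_0=e^{-W}/25$. If $\kappa'\alpha\le\lambda_0$, Lemma 10 gives
$$\mathbb P\big(\inf_t\|x_t\|\ge50\lambda_0\big)\ge3/4. \tag{D.4}$$
Let $C_3$ be a large absolute constant. We distinguish two cases.

*Case $\kappa\alpha\le C_3\sqrt d$.* Take $f(x)=h_\lambda(\|x\|)$ with $\lambda=\lambda_0\min\{1,1/(\kappa\alpha)\}$. The effective gain is $\kappa'=\lambda_0\min\{\kappa,1/\alpha\}$. Under the hypotheses of the lemma, $\kappa'\ge4K_0\sqrt d$ and $\kappa'\alpha\le\lambda_0$. On the event in (D.4), the run on $f$ coincides with the cone process, and $\mathrm{err}(x_t)\ge\lambda^2\ge c/d$ for all $t$.

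*Case $\kappa\alpha>C_3\sqrt d$.* Take $f(x)=h_1(\|x\|)$. Since $x_0=x_1$, we have $|r_1|\ge0.99\alpha|s_1-s_0|$. The density bound in Lemma 7 gives
$$\mathbb P(\kappa|r_1|<16)\le C\sqrt d/(\kappa\alpha)\le1/4.$$
On the complementary event, Lemma 8 applies at time 1, and $\mathrm{err}(x_t)\ge1$ for all $t$. ∎

**Proof of Theorem 3.** The success probability is at least $1/2$. Lemmas 3, 5 and 4, in this order, give
$$\alpha\le17\nu,\qquad \kappa\le C\sqrt d,\qquad T\ge\frac D{16\eta\nu^2}. \tag{D.5}$$
Thus $\eta=\kappa\alpha/d\le C\nu/\sqrt d$, which settles the case $q\le1$. Since $\nu\le c/\sqrt d$, we also have $100\kappa\alpha\le4$.

Let $q\ge1$ and $\theta=\frac14\sqrt{q/d}$. Suppose that $\eta>68K_0\nu/\sqrt{qd}$. Then $\kappa\alpha\theta>17K_0\nu$, so $K\ge K_0$ and $\ell_1\ge\kappa\alpha\theta\ge14\nu$.

Take $f(x)=h_1(\|x\|)$. By Lemmas 8 and 9 and (D.3), the norm stays above 3 forever with probability at least
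$$e^{-2C_2q}\nu^{q/4}\ge\nu^q.$$
This contradicts the assumed guarantee. Hence $\eta\le68K_0\nu/\sqrt{qd}$, and (D.5) completes the proof. ∎

**Proof of Theorem 4.** The upper bound also follows from Theorem 6 with $\omega=1$, $\alpha=\nu/3$ and $\eta=c\alpha/d$.

Conversely, suppose $\mathbb E\,\mathcal E_T\le\nu^2$ on the convex class. By Markov's inequality, (D.5) holds with $\sqrt2\,\nu$ in place of $\nu$. In particular,
$$\alpha\le25\nu,\qquad \eta d=\kappa\alpha\le1/25,\qquad T\ge\frac D{32\eta\nu^2}.$$
It suffices to prove $\kappa<32$, since then $\eta\le800\nu/d$.

Suppose $\kappa\ge32$. Take $\theta=1/4$ and $f(x)=h_1(\|x\|)$, so that $\ell_1\ge\eta d/4$. The number $n=n(\eta d/4)$ is at most $C/(\eta d)$. Therefore $nd\le C/\eta\le C\nu^2T$.

With probability at least $e^{-C_2dn}$, the first $n$ steps are steered. Lemmas 8 and 9 then give $\|x_T\|\ge3^{T-n}$. For small $\nu$,
$$\mathbb E\,\mathcal E_T\ge\frac{e^{-C_2dn}\,3^{T-n}}{2T}\ge\frac{2^T}{2T}\ge1,$$
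a contradiction. ∎

## Appendix E: Proofs of Section 3.3

In this appendix, constants may depend on $d$, $D$, $\kappa$ and the chosen exponents, but not on $T$ or the instance. We take $\alpha=T^{-1/3}$ sufficiently small.

**Proof of Theorem 5, upper bound.** If $p_*\le1$, use $\mathcal E_T\le1$. Otherwise fix $1<p<p_*$. We show that $\mathbb E\,\mathcal E_T\le C(\alpha^2+\alpha^{p-1})$.

Choose $\epsilon_0\in(0,1/4]$ and $\varrho\in(1/2,1)$ with $\mathbb E(\kappa|s|+\epsilon_0)^p<\varrho$. Let
$$\bar b=\epsilon_0/\kappa^2,\qquad \tau=\inf\{t:|b_t|>\bar b\}.$$
The event $\{t<\tau\}$ is determined before $u_t$ is drawn. On this event $|r_t|\le2\bar b$, so Lemma 2 gives
$$|b_{t+1}|\le(\kappa|S_t|+\epsilon_0)|b_t|+C\alpha\Gamma_t.$$

Consider the even convex function $\Psi(b)=(\alpha^2+b^2)^{p/2}-\alpha^p$. We claim that
$$\mathbb E_t\Psi(b_{t+1})\le\varrho\,\Psi(b_t)+C\alpha^p\Gamma_t^2\qquad(t<\tau). \tag{E.1}$$

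- If $\Gamma_t\le1/(4\kappa)$, the multiplier is at most $1/2$. Convexity gives $\Psi(b_{t+1})\le\frac12\Psi(b_t)+\frac12\Psi(2C\alpha\Gamma_t)$. The last term is at most $C\alpha^p\Gamma_t^2$.
- If $\Gamma_t>1/(4\kappa)$, use $\Psi(b)\le(|b|+\alpha)^p$ and $(x+y)^p\le(1+\epsilon)x^p+C_\epsilon y^p$ with a small $\epsilon$. This gives $\mathbb E_t\Psi(b_{t+1})\le\varrho|b_t|^p+C\alpha^p$. The claim follows because $|b|^p\le\Psi(b)+\alpha^p$ and $\Gamma_t$ is bounded below.

Put $N=\min\{\tau,T+1\}$, $G=\mathbb E\sum_{t<N}\Gamma_t^2$, and $Q=\mathbb E\sum_{t<N}\mathrm{err}(x_t)$. Since $|b_1|\le4\alpha$, summing (E.1) gives
$$\mathbb E\Psi(b_N)+(1-\varrho)\,\mathbb E\sum_{t<N}\Psi(b_t)\le C\alpha^p(1+G). \tag{E.2}$$
For $|b|\le1$,
$$\Psi(b)=\frac p2\int_0^{b^2}(\alpha^2+y)^{p/2-1}\,dy\ge c\,\alpha^{(p-2)_+}b^2.$$
Combining this with (3.1) and (E.2), we obtain
$$\mathbb E\sum_{t<N}\|x_{t+1}-x_t\|^2\le C\alpha^{\min\{p,2\}}(1+G)\le\frac\eta8(1+G).$$
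The last inequality uses $p>1$ and $\eta=\kappa\alpha/d$.

Sum (B.1) over $t<N$, take expectations, and use $G\le4Q+2\alpha^2T$. This gives $Q\le C(D/\eta+\alpha^2T+1)\le C/\alpha$, and hence $G\le C/\alpha$. By (E.2),
$$\mathbb P(\tau\le T)\le\mathbb E\Psi(b_N)/\Psi(\bar b)\le C\alpha^{p-1}.$$
Finally, $\mathbb E\,\mathcal E_T\le Q/T+\mathbb P(\tau\le T)$. Let $p\uparrow p_*$. ∎

**Proof of Theorem 5, lower bound.** Lemma 3 gives $\sup\mathbb E\,\mathcal E_T\ge\alpha^2/288$. Fix $p_*<a'<a$ with $a\ne1$. It remains to prove
$$\sup\mathbb E\,\mathcal E_T\ge c\,\alpha^{(a-1)_+}. \tag{E.3}$$
We can then let $a\downarrow p_*$. If $\kappa>1/\mathbb E|s|$, then $p_*<1$, and choosing $a<1$ gives the last assertion of the theorem.

Apply Lemma 10 with $\theta=1/2$, $\|x_1\|=4$ and $W=\log(4/3)$. On $\mathcal X$ the norm stays at least $3/2$, so the run on $h_1(\|x\|)$ has $\mathcal E_T=1$. Since $\ell_*$ is a constant multiple of $\alpha$, we have $Z\le C\alpha^{-(a-1)_+}$. Thus (E.3) follows once we verify the hypothesis of Lemma 10.

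*Blocks with fast growth.* Put $Y(s)=(\kappa|s|-\epsilon_0)\mathbf 1\{\kappa|s|\ge2\epsilon_0\}$, where $\epsilon_0\in(0,1)$ is so small that $\mathbb EY^{a'}>1$. There are $k\ge1$ and $J\ge2$ such that independent copies of $Y$ satisfy
$$\mathbb P(Y_1\cdots Y_k\ge J)\ge J^{-a'}.$$
Otherwise, integrating the tail up to $\kappa^k$ would give $(\mathbb EY^{a'})^k\le2^{a'}+a'k\log\kappa$ for all $k$, which is impossible.

Call a block of $k$ steps *good* if its product of the $Y(s_j)$ is at least $J$. Every factor in a good block is at least $\epsilon_0$. Hence, within consecutive good blocks,
$$\prod_{i\le l<j}Y(s_l)\ge c_1J^{(j-i)/k},\qquad c_1=\epsilon_0^{2k}J^{-2}. \tag{E.4}$$

Let $\epsilon_1>0$ be small. If $\|x_j\|\ge2$ and $\alpha/\epsilon_1\le|\beta_j|\le\epsilon_1$, then (D.1) and (D.2) give $|\beta_{j+1}+\kappa s_j\beta_j|\le C\epsilon_1|\beta_j|$. Fix $\epsilon_1$ so small that under these conditions
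$$|r_j|\le2|\beta_j|,\qquad |\beta_{j+1}|\ge Y(s_j)|\beta_j|, \tag{E.5}$$
and so that $2\kappa\epsilon_1c_1^{-1}\sum_{i\ge0}J^{-i/k}\le1/2$.

Now suppose $x_t\in\mathcal A$ and $\ell_t\ge\ell$. In particular, $3\le\|x_t\|\le16/3$. We reach an explosive time in three stages.

*Stage 1.* Require steered steps until the first time $j_0\ge t$ with $|\beta_{j_0}|\ge\alpha/(c_1\epsilon_1)$. By Lemma 9, this takes at most $C$ steps and has probability at least $c$. The point moves by $O(\alpha)$, and $|\beta_{j_0}|\ge\max\{|\beta_t|,2\alpha\}\ge3\ell/\kappa$.

*Stage 2.* Let $j_1\ge j_0$ be the first time with $|\beta_{j_1}|>\epsilon_1$. Suppose that the $m=\lceil\log_J(C/\ell)\rceil$ blocks starting at $j_0$ are good. We check by induction that (E.5) applies at every step of these blocks before $j_1$.

Suppose it applies at $j_0,\dots,j-1$. Then (E.4) gives $|\beta_j|\ge c_1|\beta_{j_0}|\ge\alpha/\epsilon_1$. Since $|\beta_{j-1}|\le\epsilon_1$, it also gives
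$$|\beta_i|\le\epsilon_1c_1^{-1}J^{-(j-1-i)/k}\qquad(j_0\le i<j).$$
The distance travelled since $j_0$ is therefore at most $1/2$, and $\|x_j\|\ge2$. This closes the induction.

By (E.4) and $|\beta_{j_0}|\ge3\ell/\kappa$, we get $j_1\le j_0+km$. So with conditional probability at least $J^{-a'm}\ge c\ell^{a'}$, this stage ends within $km$ steps and moves the point by at most $1/2$. The latter event is determined before $u_{j_1}$ is drawn.

*Stage 3.* Now $\ell_{j_1}\ge c$. By Lemma 9, an explosive time follows within $C$ steps with conditional probability at least $c$.

Throughout the three stages, the norm is at least $0.96(\|x_t\|-1)>\|x_t\|/2$. The total number of steps is at most $N(\ell)=\lceil C\log(14/\ell)\rceil$. The total probability is at least $c\ell^{a'}\ge N(\ell)\ell^a/A$ for a suitable constant $A$. This verifies the hypothesis of Lemma 10. ∎

## Appendix F: Proofs of Section 4

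**Proof of Theorem 6.** Let $G$, $U$ and $V$ be the sums over $1\le t\le T$ of $\mathbb E\Gamma_t^2$, $\mathbb E\|g_t\|^2$ and $\mathbb E\|v_t\|^2$, respectively.

By (C.1), $|r_t|\le|\xi_t|+|\xi_{t-1}|+\eta\|v_{t-1}\|$. Using (3.1) and $\Gamma_0=\Gamma_1$, we get
$$U\le CdG+3\kappa^2V.$$
Next write $v_t=\sum_{j\le t}\omega(1-\omega)^{t-j}g_j$. Split $g_j$ into its conditional mean, whose norm is at most $\Gamma_j$, and a martingale difference. Jensen's inequality for the first part and orthogonality for the second give
$$V\le2G+2\omega U.$$
Since $\kappa^2\omega\le c$, these two inequalities imply
$$U\le C(d+\kappa^2)G,\qquad V\le C(1+\omega d)G. \tag{F.1}$$

We use the usual auxiliary sequence for the heavy-ball method (Ghadimi et al., 2015):
$$y_t=x_t-\eta\,\frac{1-\omega}\omega\,v_{t-1}.$$
It satisfies $y_1=x_1$ and $y_{t+1}=y_t-\eta g_t$. By Lemma 1,
$$\mathbb E_t\Phi(y_{t+1})\le\Phi(y_t)-\frac\eta2\big(\mathrm{err}(x_t)-\alpha^2\big)+\frac{\eta^2}\omega\|v_{t-1}\|\Gamma_t+\frac{\eta^2}2\mathbb E_t\|g_t\|^2.$$
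By Cauchy–Schwarz and (F.1), the expected sum over $t$ of the last two terms is at most
$$C\eta G\left(\frac\eta\omega\sqrt{1+\omega d}+\eta d+\eta\kappa^2\right)\le\frac{\eta G}{16}.$$
Here we used $(\eta/\omega)^2(1+\omega d)\le2c^2$, $\eta d\le c$, and $\eta\kappa^2\le c^2$. Summing and applying (2.1) gives
$$\frac{\eta T}4\,\mathbb E\,\mathcal E_T\le D+\frac58\eta\alpha^2T.\qquad∎$$

**Proof of Corollary 7.** Take
$$\alpha=\nu/3,\qquad \omega=\min\{1/d,\ (\alpha/d)^{2/3}\},\qquad \eta=c\,\omega.$$
Then $\kappa^2\omega=c^2\omega^3d^2/\alpha^2\le c^2$, so Theorem 6 applies. The choice $T=\lceil6D/(\eta\nu^2)\rceil$ gives $\mathbb E\,\mathcal E_T\le\nu^2$. ∎
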